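\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\bfemph}[1]{\textbf{\textit{#1}}}
\newcommand{\ve}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\Sch}{\mathrm{Sch}}
\newcommand{\MPO}{\mathrm{MPO}}

\begin{document}

\title{Exponential interpolation and the least bond dimension of the discrete Fourier transform as a matrix product operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

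\begin{abstract}
The discrete Fourier transform (DFT) on $n$ qubits can be compressed as a matrix product operator (MPO). Chen and Lindsey gave closed-form cores with an entrywise error bound that grows exponentially in $n$, and Dong and Fan determined the bond dimension needed in operator norm up to a constant factor. We determine it up to an additive constant. Let $\delta_r=(\pi/8)^r/r!$. Interpolation by exponentials gives an explicit rank-$r$ MPO, with identical internal cores, whose entrywise error and relative operator norm error are at most $66(n-1)\delta_r$, provided that $r\ge60$ and $n\delta_r\le10^{-5}$. Conversely, if $r$ is large and $n\ge8\log_2r$, both errors of every rank-$r$ MPO are at least a constant times $\min\{1,n\delta_r/(r\log r)\}$. Hence, for sufficiently small tolerances that are not doubly exponentially small in $n$, the bond dimension of the construction exceeds the least possible one by at most two. In the same range we determine the least bond dimension for the Frobenius norm to within one.
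\end{abstract}

\section{Introduction}

The quantum Fourier transform on $n$ qubits is, up to normalization, the discrete Fourier transform (DFT) of size $2^n$. When its input and output bits are listed in opposite orders, it is well approximated by a matrix product operator (MPO) of small rank, or bond dimension. This was observed numerically in \cite{WHH} and explained in \cite{CSW} by the decay of the operator Schmidt coefficients. Such an MPO applies the DFT to a matrix product state or quantized tensor train at a cost linear in $n$, a task also treated in \cite{DKS}. The cost is governed by the rank, so one would like to know the least rank that achieves a given accuracy.

Chen and Lindsey \cite{CL} constructed a closed-form MPO by recursive polynomial interpolation. Their main theorem bounds its entrywise error, at rank $r=K+1\ge3$, by
\begin{equation}\label{eq:CL}
\frac{\Lambda_K^{n-1}-1}{\Lambda_K-1}\,E_K,\qquad
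\Lambda_K\le1+\frac2\pi\log r,\qquad
E_K\le\frac{4(\pi/2)^{r}(e/K)^K}{K-\pi/2},
\end{equation}
where $\Lambda_K$ is a Lebesgue constant. In terms of
\[
\delta_r=\frac{(\pi/8)^r}{r!},
\]
the estimate for $E_K$ has order $\sqrt r\,4^r\delta_r$. More recently, Dong and Fan \cite[Theorem 1.7]{DF} showed that the least rank for relative error $\ve$, in operator or Frobenius norm, is $\Theta(W/\log W)$, where $W=\log(2n/\ve)$ and $\log W=o(n)$. Their result also covers tree networks. For MPOs and the Frobenius norm they found the leading constant: the least rank is $(1+o(1))W'/(2\log W')$ with $W'=\log(n/\ve^2)$ \cite[Proposition 9.2]{DF}. Read as statements about the error at a given rank, these asymptotics do not distinguish $\delta_r$ from $4^r\delta_r$. In operator norm they also leave open the power of $n$ by which the error grows.

In this paper we settle both points. We keep the form of the cores in \cite{CL}, but interpolate by exponentials whose nodes and frequencies are both Chebyshev points. For $r\ge60$ and $n\delta_r\le10^{-5}$, the resulting MPO has error at most
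\[
66\,(n-1)\,\delta_r,
\]
both entrywise and in relative operator norm (Theorem~\ref{thm:upper}). We then show that, for large $r$ and $n\ge8\log_2r$, every rank-$r$ MPO has error at least
\[
c\,\min\Big\{1,\Big(1+\frac{n}{r\log r}\Big)\delta_r\Big\}
\]
in both norms, with $c>0$ absolute (Theorem~\ref{thm:lower}). Each unit of rank reduces $\delta_r$ by a factor of order $r$, so the two bounds almost determine the least rank. Let $\rho$ be the least integer with $66n\delta_\rho\le\ve$. If $\ve$ is below an absolute constant and $n\ge8\log_2\rho$, the least rank in either norm is $\rho-2$, $\rho-1$ or $\rho$ (Corollary~\ref{cor:rank}). Under the same conditions we find the least rank for the Frobenius norm to within one. At a fixed small tolerance, the operator norm requires asymptotically twice the rank that the Frobenius norm does.

The thresholds in these results are not optimized, and they lie beyond the ranks used in double precision. For all $r\ge2$ we give a variant with site-dependent cores, whose entrywise bound is smaller than the explicit bound \eqref{eq:CL} for every $n\ge2$ and $r\ge3$ (Proposition~\ref{prop:all} and Remark~\ref{rem:all}).

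Several ingredients come from earlier work. The recursion behind the cores is that of \cite{CL}. The remainder formula for exponential interpolation is due to Yarotsky \cite{Yar}, who treats real exponents. The decay of the singular values of the Fourier kernel is classical \cite{Widom}. The idea that iterated interpolation is stable because the intervals shrink appears in the analysis of butterfly algorithms \cite{BBM,Borm}. Lower bounds from many well-separated groups of digits are used in \cite{DF}, through a loss of overlap. The two main new steps are a stability estimate in the Schur multiplier norm, and a proof that in the supremum norm the errors of separate groups must add linearly, whatever the MPO.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:rank} gives upper and lower bounds for a single unfolding matrix. Section~\ref{sec:construction} constructs the MPO, and Section~\ref{sec:error} bounds its error. Section~\ref{sec:lower} proves the lower bound and deduces the least bond dimension.

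\section{Preliminaries}\label{sec:prelim}

The \bfemph{discrete Fourier transform} is the matrix $F_{s,t}=e^{-2\pi ist/2^n}$, $0\le s,t<2^n$. As in \cite{CL}, write $s=\sum_{k=1}^n2^{n-k}\sigma_k$ and $t=\sum_{k=1}^n2^{k-1}\tau_k$ in binary, and let site $k$ carry the bits $(\sigma_k,\tau_k)$. Put
\[
x_m=\sum_{k>m}2^{m-k}\sigma_k,\qquad y_m=\sum_{l\le m}2^{l-m-1}\tau_l,\qquad f(x,y)=f_y(x)=e^{-2\pi ixy}.
\]
Thus $x_m\in[0,1)$ depends only on $s$, and $y_m\in[0,1)$ only on $t$. Dropping the integer terms of $st/2^n$ gives
\begin{equation}\label{eq:bits}
F(\sigma_{1:n},\tau_{1:n})=\exp\Big(-2\pi i\sum_{l\le k}2^{l-k-1}\sigma_k\tau_l\Big)=\prod_{k=1}^ne^{-2\pi i\sigma_ky_k},
\end{equation}
and therefore
\begin{equation}\label{eq:split}
F(\sigma_{1:n},\tau_{1:n})=F(\sigma_{1:m},\tau_{1:m})\,F(\sigma_{m+1:n},\tau_{m+1:n})\,f(x_m,y_m).
\end{equation}

A \bfemph{rank-$r$ MPO} is a matrix $\tilde F_{s,t}=A_1(\sigma_1,\tau_1)\cdots A_n(\sigma_n,\tau_n)$, where the \bfemph{cores} $A_k(\sigma,\tau)$ are complex matrices of size at most $r\times r$, the first a row and the last a column. Its $m$-th \bfemph{unfolding matrix}, with rows indexed by the sites up to $m$ and columns by the others, has rank at most $r$. We use three measures of error,
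\[
\err_\infty=\|\tilde F-F\|_\infty,\qquad
\err_\op=2^{-n/2}\|\tilde F-F\|_\op,\qquad
\err_\Fr=2^{-n}\|\tilde F-F\|_\Fr,
\]
where $\|\cdot\|_\infty$ is the largest modulus of an entry. All three are relative errors, and $\err_\Fr$ is at most each of the other two.

The \bfemph{Schur multiplier norm} is $\|M\|_\Sch=\sup\{\|M\circ B\|_\op:\|B\|_\op\le1\}$, where $\circ$ is the entrywise product. It is submultiplicative for $\circ$, and $\|M\|_\Sch\ge\|M\|_\infty$. Equality holds if $M_{s,t}$ depends only on $s$ or only on $t$. With entrywise division,
\begin{equation}\label{eq:schur}
\max\{\err_\infty,\err_\op\}\le\|\tilde F/F-1\|_\Sch .
\end{equation}

For $r\ge2$, the \bfemph{Chebyshev points} of $[0,1]$ and their node polynomial are
\[
c^\alpha=\frac12\Big(1-\cos\frac{(2\alpha-1)\pi}{2r}\Big),\quad\alpha=1,\dots,r,\qquad
\omega(x)=\prod_{\alpha=1}^r(x-c^\alpha)=2\cdot4^{-r}\,T_r(2x-1).
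\]

Finally, set $z=-2\pi i$. For $a,b\in\mathbb C^p$, the \bfemph{Harish-Chandra--Itzykson--Zuber formula} \cite{HC,IZ} states that
\begin{equation}\label{eq:hciz}
\det\big[f(a_\alpha,b_\beta)\big]_{\alpha,\beta=1}^p
=\frac{z^{p(p-1)/2}\Delta(a)\Delta(b)}{0!\,1!\cdots(p-1)!}\,Z(a,b),\qquad
Z(a,b)=\E\exp\Big(z\sum_{\alpha,\beta}|U_{\alpha\beta}|^2a_\alpha b_\beta\Big).
\end{equation}
Here $\Delta(a)=\prod_{\alpha<\beta}(a_\beta-a_\alpha)$ and $U$ is a Haar random unitary matrix of size $p$. For real $a,b$ we have $|Z(a,b)|\le1$. All implied constants below are absolute.

\section{Rank bound}\label{sec:rank}

By \eqref{eq:split}, approximating one unfolding matrix of $F$ amounts to approximating the kernel $f$ on a grid in $[0,1]^2$. We show that the error at rank $r$ has order $\delta_r$. Since the integral $Z$ oscillates, we first need to keep it away from zero. For $a\in\R^p$ with mean $\bar a$, write $v(a)=\sum_\alpha(a_\alpha-\bar a)^2$ and $\omega_a(x)=\prod_\alpha(x-a_\alpha)$.

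\begin{lem}\label{lem:Z}
Let $p\ge2$. Suppose that $a,b\in\R^p$ each have distinct entries and that $v(a)v(b)\le(p^2-1)/48$. Then $|Z(a,b)|\ge1/1.7$, the matrix $\mathbf K=[f(a_\alpha,b_\beta)]$ is invertible, and
\[
|(\mathbf K^{-1})_{\beta\alpha}|\le\frac{1.7\,(p-1)!}{(2\pi)^{p-1}\,|\omega_a'(a_\alpha)\,\omega_b'(b_\beta)|}.
\]
\end{lem}

\begin{proof}
Let $X=\sum|U_{\alpha\beta}|^2a_\alpha b_\beta$. Then $X-\E X=\operatorname{tr}(D_aUD_bU^*)$, where $D_a=\operatorname{diag}(a-\bar a)$. Conjugation by unitaries acts irreducibly on the traceless matrices, which form a space of dimension $p^2-1$. Schur orthogonality therefore gives $\operatorname{Var}X=v(a)v(b)/(p^2-1)\le1/48$. Hence
\[
|Z(a,b)|\ge\E\cos\big(2\pi(X-\E X)\big)\ge1-\pi^2/24>1/1.7 .
\]
For the inverse, use Cramer's rule and apply \eqref{eq:hciz} to the determinant and to the minor, with $|Z|\le1$ for the minor.
\end{proof}

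The hypothesis on $v$ holds when $v(a)=v(b)=p/8$, as it is for $p$ Chebyshev points. So every function $g$ on $[0,1]$ has a unique \bfemph{exponential interpolant}
\[
\cI g=\sum_{\alpha=1}^rg(c^\alpha)\,Q^\alpha\ \in\ V:=\operatorname{span}\{f_{c^1},\dots,f_{c^r}\}
\]
at the Chebyshev points. The cardinal functions are $Q^\alpha=\sum_\beta(\mathbf K^{-1})_{\beta\alpha}f_{c^\beta}$, where $\mathbf K=[f(c^\alpha,c^\beta)]$. We write $Z_r$ for the integral $Z$ belonging to this matrix.

To describe the remainder, take $a=(c^1,\dots,c^r,x)$ and $b=(c^1,\dots,c^r,y)$, and let $U$ be Haar random of size $r+1$. Then
\[
X:=\sum_{\alpha,\beta}|U_{\alpha\beta}|^2a_\alpha b_\beta=X_0+\eta x+\xi y+\theta xy,
\]
where $\theta=|U_{r+1,r+1}|^2$, the real numbers $X_0,\eta,\xi$ depend only on $U$, and $\eta,\xi\in[0,1-\theta]$. Put $Y=e^{z(X-xy)}$. The next lemma is Yarotsky's formula \cite[Theorem 1]{Yar} for imaginary exponents. We repeat his argument in the form that we need.

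\begin{lem}\label{lem:rem}
For $H\in C^r[0,1]$ and $x,y\in[0,1]$,
\begin{equation}\label{eq:rem}
H(x)-\frac{\cI(f_yH)(x)}{f_y(x)}
=\omega(x)\cdot\frac1{Z_r\,r!}\sum_{j=0}^rz^{r-j}\omega^{(j)}(y)\,
\E\Big[\frac{H^{(j)}(\xi+\theta x)}{j!}\,Y\Big].
\end{equation}
\end{lem}

\begin{proof}
First let $H=f_u$ with $u\in\R$, so that $f_yH=f_{y+u}$. The interpolation error is a Schur complement, that is, a ratio of determinants of sizes $r+1$ and $r$. By \eqref{eq:hciz},
\[
(f_{y+u}-\cI f_{y+u})(x)=\frac{z^r\omega(x)\omega(y+u)}{Z_r\,r!}\,\E\big[e^{zX}e^{zu(\xi+\theta x)}\big].
\]
Expand $\omega(y+u)$ in powers of $u$ and use $u^jH=z^{-j}H^{(j)}$ to obtain \eqref{eq:rem}. Differentiating in $u$ at $0$ gives the formula for polynomials, and these are dense in $C^r[0,1]$.
\end{proof}

Let $t_p$ be the distance in $L^2([0,1]^2)$ from $f$ to the kernels of rank at most $p$.

\begin{prop}\label{prop:rank}
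\begin{enumerate}
\item[(a)] For $r\ge2$ and $x,y\in[0,1]$, we have $|f_y(x)-\cI f_y(x)|\le6.8\,\delta_r$.
\item[(b)] For all $p\ge0$, we have $t_p\ge\delta_p/65$.
\item[(c)] Let $r$ be sufficiently large. Let $x\mapsto x^\flat$ and $y\mapsto y^\flat$ be measurable maps of $[0,1]$ that move each point by at most $2r^{-4}$. Then the $L^2$ distance from $f(x^\flat,y^\flat)$ to the kernels of rank at most $r$ is at least $\delta_r/5$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Take $H=1$ in \eqref{eq:rem} and use $|\omega|\le2\cdot4^{-r}$ on $[0,1]$.

(b) Let $p\ge2$ and $P=p+1$. For $\phi\in[\pi/3,2\pi/3]$ and $\alpha=1,\dots,P$, let $\vartheta_\alpha$ be the solution of $\cos P\vartheta=\cos\phi$ in $((\alpha-1)\pi/P,\alpha\pi/P)$. Set
\[
a_\alpha(\phi)=\frac{1-\cos\vartheta_\alpha}2,\qquad w_\alpha=\Big|\frac{da_\alpha}{d\phi}\Big|=\frac{\sin\vartheta_\alpha}{2P}.
\]
The polynomial $\omega_a$ differs from $2\cdot4^{-P}T_P(2x-1)$ by a constant. As $P\ge3$, the first two power sums of its roots are those of the Chebyshev points, so $v(a)=P/8$. Also $|\omega_a'(a_\alpha)|=4^{-p}\sin\phi/(2w_\alpha)$. Define $b_\beta$ and $w'_\beta$ in the same way from a second angle $\phi'$. Lemma~\ref{lem:Z} gives
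\begin{equation}\label{eq:inv}
|(\mathbf K^{-1})_{\beta\alpha}|\le1.7\cdot\frac{16}3\cdot\frac{w_\alpha w'_\beta}{\delta_p}<\frac{10\,w_\alpha w'_\beta}{\delta_p}.
\end{equation}

Suppose that $f-E$ has rank at most $p$, and let $\mathbf E=[E(a_\alpha,b_\beta)]$. Then $\mathbf K-\mathbf E$ is singular, so $\mathbf K^{-1}\mathbf E$ has the eigenvalue $1$. Put $D=\operatorname{diag}(\sqrt{w_\alpha})$ and $D'=\operatorname{diag}(\sqrt{w'_\beta})$. Since $\sum w_\alpha$ and $\sum w'_\beta$ are at most $1/2$,
\[
1\le\|D'^{-1}\mathbf K^{-1}D^{-1}\|_\Fr^2\,\|D\mathbf ED'\|_\Fr^2
\le\frac{25}{\delta_p^2}\sum_{\alpha,\beta}w_\alpha w'_\beta\,|E(a_\alpha,b_\beta)|^2 .
\]
Integrate over $\phi$ and $\phi'$. The maps $a_\alpha$ are injective and have disjoint ranges, so $\|E\|_{L^2}\ge(\pi/3)\delta_p/5\ge\delta_p/5$. For $p=0,1$ we use $t_p\ge t_2\ge\delta_2/5>1/65$.

(c) Repeat the argument with $p=r$ and $\mathbf K=[f(a_\alpha^\flat,b_\beta^\flat)]$. The points $a_\alpha$ are at least $\sin^2(\pi/(3P))$ apart. Moving them changes each difference by a factor $1+O(r^{-2})$, and hence each $\omega_a'(a_\alpha)$ by a factor $1+O(1/r)$. It changes $v(a)$ by $o(1)$. For large $r$, Lemma~\ref{lem:Z} therefore still applies, and the final bound in \eqref{eq:inv} still holds.
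\end{proof}

\begin{rem}
The gain in (a) comes from the factor $\omega(y)$. Polynomial interpolation has $y^r$ in its place, and the maximum of $y^r$ on $[0,1]$ is $4^r/2$ times larger.
\end{rem}

\section{Direct interpolative construction}\label{sec:construction}

Associate with site $m$ the operator
\[
(S_mg)(x)=e^{-\pi i(\sigma_m+x)\tau_m}\,g\Big(\frac{\sigma_m+x}2\Big)
\]
on functions on $[0,1]$. Since $y_0=0$ and $y_m=(y_{m-1}+\tau_m)/2$, every function $H$ satisfies
\begin{equation}\label{eq:transfer}
S_m(f_{y_{m-1}}H)(x)=e^{-2\pi i\sigma_my_m}f_{y_m}(x)\,H\Big(\frac{\sigma_m+x}2\Big).
\end{equation}
By \eqref{eq:bits}, it follows that $S_m\cdots S_11=F(\sigma_{1:m},\tau_{1:m})f_{y_m}$. In particular $F=(S_n\cdots S_11)(0)$.

As in \cite{CL}, we interpolate between consecutive sites, but we use $\cI$ to do so:
\begin{equation}\label{eq:mpo}
g_1=S_11,\qquad g_{m+1}=S_{m+1}\cI g_m,\qquad F_\MPO=g_n(0).
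\end{equation}
The row vector $(g_{m+1}(c^\beta))_\beta$ is the row vector $(g_m(c^\alpha))_\alpha$ times the matrix $A(\sigma_{m+1},\tau_{m+1})$, where
\begin{equation}\label{eq:core}
A^{\alpha\beta}(\sigma,\tau)=Q^\alpha\Big(\frac{\sigma+c^\beta}2\Big)e^{-\pi i(\sigma+c^\beta)\tau}.
\end{equation}
Thus for $n\ge2$, $F_\MPO$ is the rank-$r$ MPO with all internal cores equal to $A$ and with boundary cores
\begin{equation}\label{eq:boundary}
A_{\mathrm L}^\beta(\sigma,\tau)=e^{-\pi i(\sigma+c^\beta)\tau},\qquad
A_{\mathrm R}^\alpha(\sigma,\tau)=Q^\alpha(\sigma/2)\,e^{-\pi i\sigma\tau}.
\end{equation}

\begin{rem}
The cores do not depend on $n$ and take $O(r^3)$ operations to form. The matrix $\mathbf K$ is ill conditioned, so this one-time computation calls for extended precision. All our bounds refer to exact arithmetic.
\end{rem}

\section{Error bound}\label{sec:error}

\begin{thm}\label{thm:upper}
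Let $n\ge2$, $r\ge60$ and $n\delta_r\le10^{-5}$. The rank-$r$ MPO with cores \eqref{eq:core} and \eqref{eq:boundary} satisfies
\[
\|F_\MPO/F-1\|_\Sch\le66\,(n-1)\,\delta_r .
\]
In particular, $\|F_\MPO-F\|_\infty$ and $2^{-n/2}\|F_\MPO-F\|_\op$ are both at most $66(n-1)\delta_r$.
\end{thm}

\begin{proof}
Write $g_m=F(\sigma_{1:m},\tau_{1:m})f_{y_m}H_m$, so that $H_1=1$ and $F_\MPO/F=H_n(0)$. Let $\omega\varphi_m$ be the right-hand side of \eqref{eq:rem} for $H=H_m$ and $y=y_m$. By \eqref{eq:transfer} and \eqref{eq:mpo}, $H_{m+1}(x)=(H_m-\omega\varphi_m)((\sigma_{m+1}+x)/2)$. Therefore
\begin{equation}\label{eq:H}
H_m(x)=1-\sum_{l=1}^{m-1}(\omega\varphi_l)\Big(\sum_{k=l+1}^m2^{l-k}\sigma_k+2^{l-m}x\Big).
\end{equation}
The argument of an earlier error is contracted at each step, which damps its derivatives. We use this to show that earlier errors contribute little to later ones.

\emph{Norms.} For a family $H(x;s,t)$ that is smooth in $x\in[0,1]$, define
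\[
[H]_p=\frac1{p!}\sup_\chi\Big\|\big(\partial_x^pH(\chi(s);s,t)\big)_{s,t}\Big\|_\Sch,\qquad
\|H\|_*=\sum_{p\ge0}[H]_p,
\]
where $\chi$ runs over all maps from row indices to $[0,1]$. By the Leibniz rule, $\|\cdot\|_*$ is submultiplicative. If $\lambda\ge0$ and each map $x\mapsto a(s)+\lambda x$ sends $[0,1]$ into itself, then
\begin{equation}\label{eq:scale}
[H(a+\lambda\,\cdot)]_p\le\lambda^p[H]_p .
\end{equation}

\emph{The polynomial $\omega$.} The mean of the numbers $|x-c^\alpha|$ is convex in $x$ and equals $1/2$ at $x=0$ and $x=1$. So it is at most $1/2$ on $[0,1]$. Now $\omega^{(p)}(x)/p!$ is the elementary symmetric polynomial of degree $r-p$ in the numbers $x-c^\alpha$. Maclaurin's inequality gives
\[
[\omega]_p\le\binom rp2^{p-r},\qquad\|\omega\|_*\le(3/2)^r .
\]
Set $\kappa_j=(2\pi)^{r-j}\max_{[0,1]}|\omega^{(j)}|/r!$. Then $\kappa_j\le\pi^{r-j}/(r-j)!$. Together with $[\omega]_0=2\cdot4^{-r}$, this yields
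\begin{equation}\label{eq:kappa}
\sum_{j=0}^r2^{-j}\kappa_j\le2^{-r}e^{2\pi},\qquad\kappa_0[\omega]_0=4\delta_r .
\end{equation}

\emph{One step.} Fix $U$ and regard $Y$, with $y=y_m$, as a family. It is the product of a unimodular function of $x$, a unimodular function of $y$, and $\exp(2\pi i(1-\theta)(x-\frac12)(y-\frac12))$. Expanding the last factor in its power series gives $[Y]_0\le e^{\pi/2}$. Moreover $\partial_xY=z(\eta-(1-\theta)y)Y$, and the factor multiplying $Y$ depends only on $t$ and has modulus at most $2\pi$. Hence $\|Y\|_*\le e^{\pi/2}e^{2\pi}$. Both bounds are uniform in $U$.

The variable $\theta$ has the $\mathrm{Beta}(1,r)$ distribution, so $\E\theta^p=\binom{r+p}p^{-1}$. For $j\le r$, \eqref{eq:scale} then gives
\[
\E\Big[\frac{H_m^{(j)}(\xi+\theta\,\cdot)}{j!}\Big]_p\le\E\theta^p\binom{j+p}p[H_m]_{j+p}\le[H_m]_{j+p}.
\]
Insert these estimates in \eqref{eq:rem}, noting that $\omega^{(j)}(y_m)$ depends only on $t$. Since $1.7e^{\pi/2}<8.2$ and $8.2e^{2\pi}<4400$,
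\begin{equation}\label{eq:step}
[\varphi_m]_0\le8.2\,\Gamma_m,\qquad\|\varphi_m\|_*\le4400\,\Gamma_m,\qquad
\text{where }\Gamma_m=\sum_{j=0}^r\kappa_j\sum_{p\ge j}[H_m]_p .
\end{equation}

\emph{Induction.} We claim that $\Gamma_m\le2\kappa_0$ for all $m<n$. Clearly $\Gamma_1=\kappa_0$. If the claim holds for all $l<m$, then $\|\varphi_l\|_*\le\Phi:=8800\kappa_0$ for these $l$. By \eqref{eq:H} and \eqref{eq:scale}, we have $[H_m]_0\le1+n[\omega]_0\Phi$, and for $j\ge1$,
\[
\sum_{p\ge j}[H_m]_p\le\sum_{l<m}2^{(l-m)j}\|\omega\varphi_l\|_*\le2^{1-j}(3/2)^r\Phi .
\]
For the term $j=0$ of $\Gamma_m$, add the first bound to the case $j=1$ of the second. With \eqref{eq:kappa} we get
\[
\Gamma_m\le\kappa_0+8800\,\kappa_0\big(4n\delta_r+2e^{2\pi}(3/4)^r\big).
\]
Under the hypotheses the last bracket is less than $8\cdot10^{-5}$, which proves the claim.

Finally, take $m=n$ and $x=0$ in \eqref{eq:H}. By \eqref{eq:step} and \eqref{eq:kappa},
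\[
\|F_\MPO/F-1\|_\Sch\le\sum_{l<n}[\omega]_0[\varphi_l]_0\le(n-1)\cdot16.4\,\kappa_0[\omega]_0\le66(n-1)\delta_r .
\]
The last assertion of the theorem follows from \eqref{eq:schur}.
\end{proof}

If the cores may depend on the site, orthogonal projection gives a mean-square bound with no thresholds. The argument is the usual one for the tensor-train SVD \cite{Ose}, applied to each column.

\begin{prop}\label{prop:all}
For all $n,r\ge2$ there is a rank-$r$ MPO $\tilde F$ such that every column of $\tilde F-F$ has root mean square at most $6.8\sqrt{n-1}\,\delta_r$. In particular, $\err_\Fr\le6.8\sqrt{n-1}\,\delta_r$.
\end{prop}

\begin{proof}
Restrict the functions at step $m$ to the $2^{n-m}$ possible values of $x_m$, with the mean-square norm. In \eqref{eq:mpo}, replace $\cI$ by the orthogonal projection $\Pi_m$ onto the restriction of $V$. This space has dimension at most $r$, so the result $\tilde F$ is a rank-$r$ MPO.

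Fix $t$. Let $h_m=S_m\cdots S_11$, and let $e_m^2$ be the mean of $\|h_m-g_m\|^2$ over $\sigma_{1:m}$. For any $g$, the mean of $\|S_{m+1}g\|^2$ over $\sigma_{m+1}$ is $\|g\|^2$. The decomposition
\[
h_m-\Pi_mg_m=(1-\Pi_m)h_m+\Pi_m(h_m-g_m)
\]
is orthogonal, and $h_m$ is a unimodular multiple of $f_{y_m}$. Proposition~\ref{prop:rank}(a) thus gives $e_{m+1}^2\le(6.8\delta_r)^2+e_m^2$. As $e_1=0$, the bound on $e_n$ follows.
\end{proof}

\begin{rem}\label{rem:all}
This MPO has entrywise error at most $6.8\sqrt{n-1}\,2^{n/2}\delta_r$. For $r\ge3$, the estimates for $\Lambda_K$ and $E_K$ in \eqref{eq:CL} are at least $1.2\sqrt2$ and $4^{r+1}\delta_r$, respectively. The explicit bound in \eqref{eq:CL} is therefore larger for all $n\ge2$ and $r\ge3$.
\end{rem}

\section{Lower bound}\label{sec:lower}

The next theorem applies to arbitrary cores, which may vary from site to site.

\begin{thm}\label{thm:lower}
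There are absolute constants $c>0$ and $r_0$ such that, for $r\ge r_0$ and $n\ge8\log_2r$, every rank-$r$ MPO on $n$ sites satisfies
\[
\err_\infty,\ \err_\op\ \ge\ c\min\Big\{1,\Big(1+\frac n{r\log r}\Big)\delta_r\Big\},\qquad
\err_\Fr\ \ge\ c\min\Big\{1,\Big(1+\frac n{r\log r}\Big)^{1/2}\delta_r\Big\}.
\]
\end{thm}

We first prove a corresponding bound for tensor powers of the kernel $f$, and then locate such a power inside $F$.

\subsection{Accumulation of errors}

Orthogonality shows that the errors of $M$ factors add at least like $\sqrt M$. To obtain $M$, we must exclude that the error at one factor is adapted to the errors at the others. Such an adaptation has to pass information through the factors in between, and the following lemma gives the cost of doing so.

\begin{lem}\label{lem:two}
Let $B$ be a $2\times2$ matrix. Suppose that the block kernel $(B_{\mu\nu}f+E_{\mu\nu})_{\mu,\nu=1}^2$, with rows $(\mu,y)$ and columns $(\nu,x)$, has rank at most $r$. Then
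\[
\sum_{\mu,\nu}\|E_{\mu\nu}\|_{L^2}^2\ge\frac2{65^2}\,|\det B|\,\delta_r .
\]
\end{lem}

\begin{proof}
Let $s_1,s_2$ be the singular values of $B$. The kernel $B\otimes f$ has the same singular values as $s_1f\oplus s_2f$. By the Schmidt--Eckart--Young theorem, its squared distance to rank $r$ is $s_1^2t_p^2+s_2^2t_{r-p}^2$ for some $0\le p\le r$. This is at least $2|\det B|\,t_pt_{r-p}$. Now use Proposition~\ref{prop:rank}(b) and $\delta_p\delta_{r-p}=\binom rp\delta_r\ge\delta_r$.
\end{proof}

Let $\Omega=[0,1]^2$. Write points of $\Omega^M$ as $(w_1,\dots,w_M)$ with $w_j=(y^j,x^j)$, and put $f^{\otimes M}=\prod_jf(x^j,y^j)$. Call a function $\Psi$ on $\Omega^M$ \bfemph{$r$-separable} if, for each $j$, it is a sum of $r$ products of a bounded Borel function of $(w_1,\dots,w_{j-1},y^j)$ and a bounded Borel function of $(x^j,w_{j+1},\dots,w_M)$.

\begin{prop}\label{prop:product}
There is an absolute constant $c_0>0$ such that, for all $r,M\ge1$, every $r$-separable $\Psi$ satisfies
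\[
\sup|\Psi-f^{\otimes M}|\ge c_0\min\{1,M\delta_r\},\qquad
\|\Psi-f^{\otimes M}\|_{L^2}\ge c_0\min\{1,\sqrt M\,\delta_r\}.
\]
\end{prop}

\begin{proof}
Write $\delta=\delta_r$ and $G=\Psi/f^{\otimes M}$. Extend $G$ to \emph{words} in $(\Omega\cup\{*\})^M$ by integrating over the starred positions. Fix a position $j$, words $u_\mu$ on the positions before $j$, and words $v_\nu$ on the positions after $j$. Separability implies that
\begin{equation}\label{eq:R}
f(x,y)\,G(u_\mu,(y,x),v_\nu)\quad\text{has rank at most $r$, with rows $(\mu,y)$ and columns $(\nu,x)$.}
\end{equation}
With a single word on each side, Proposition~\ref{prop:rank}(b) gives
\begin{equation}\label{eq:one}
\|G(u,\cdot,v)-G(u,*,v)\|_{L^2(\Omega)}\ge|G(u,*,v)|\,\delta/65 .
\end{equation}
When $u$ and $v$ consist of stars, the $M$ functions on the left are mutually orthogonal projections of $G-1$. Hence $\ve_2=\|G-1\|_{L^2}$ satisfies $\ve_2\ge\sqrt M(1-\ve_2)\delta/65$. This proves the second bound.

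For the first bound we may assume that $\ve=\sup|G-1|\le1/10$. Then $|G-1|\le\ve$ on all words, and the principal logarithm $\Theta=\log G$ satisfies $|\Theta|\le10\ve/9\le1/9$. Any difference of values of $G$ is at most $1.1$ times the corresponding difference of values of $\Theta$ in modulus.

\medskip
\emph{Step 1: starred positions separate the two sides.} Let $o$ be a word on an interval of positions, and let $J$ be a set of $L$ starred positions of $o$. Let $u_1,u_2$ be words on the positions before the interval, and $v_1,v_2$ words on those after it. Put $\Theta_{\mu\nu}=\Theta(u_\mu,o,v_\nu)$. Suppose that, in each of these four words, filling the positions of $J$ with any points of $\Omega$ changes $\Theta$ by at most $R$. We claim that
\begin{equation}\label{eq:screen}
|\Theta_{11}-\Theta_{12}-\Theta_{21}+\Theta_{22}|\le\frac{C_1R^2}{L\delta}
\end{equation}
for an absolute constant $C_1$.

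Let $B_{\mu\nu}=G(u_\mu,o,v_\nu)$. Filling $J$ changes this value by a function on $\Omega^J$ of mean zero and modulus at most $2R$. Let $d^j_{\mu\nu}$ be the change when only position $j\in J$ is filled. For fixed $\mu,\nu$ these are mutually orthogonal projections of the full change. So some $j\in J$ has $\sum_{\mu,\nu}\|d^j_{\mu\nu}\|_{L^2}^2\le16R^2/L$. By \eqref{eq:R} at this position and Lemma~\ref{lem:two}, $|\det B|=O(R^2/(L\delta))$. The alternating sum $\lambda$ in \eqref{eq:screen} satisfies $|\lambda|\le4/9$ and $e^\lambda-1=\det B/(B_{12}B_{21})$. Thus $|\lambda|\le3|\det B|$, and \eqref{eq:screen} follows.

\medskip
\emph{Step 2: a scale for each position.} Fix $\gamma=\min\{1/80,\,1/(512C_1)\}$. For an integer $L\ge1$, call a word \emph{$(j,L)$-sparse} if every interval of $\ell$ positions having $j$ as an endpoint contains at most $L+\ell/2$ unstarred positions, for every $\ell$. Call $(j,L)$ \emph{good} if there are two $(j,L)$-sparse words that agree outside $[j-L,j+L]$ and whose values of $\Theta$ differ by at least $\gamma L\delta$.

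Each $(j,1)$ is good. Indeed, by \eqref{eq:one}, some way of filling position $j$ of the all-star word changes $\Theta$ by at least $0.9\delta/(65\cdot1.1)>\delta/80$. Since $\Theta$ is bounded, there is a largest $L_j$ for which $(j,L_j)$ is good. Choose words $\mathbf w_j^0,\mathbf w_j^1$ that witness this, and put
\[
D_j=\Theta(\mathbf w_j^1)-\Theta(\mathbf w_j^0),\qquad|D_j|\ge\gamma L_j\delta .
\]

The integer intervals $[j-19L_j,j+19L_j]$ cover $\{1,\dots,M\}$. By the Vitali covering lemma, there is a set $\cJ$ of centers whose intervals are disjoint and contain at least $M/3$ integers in total. Hence
\begin{equation}\label{eq:vitali}
\sum_{j\in\cJ}L_j\ge M/117 .
\end{equation}
Let $I_j=[j-6L_j,j+6L_j]\cap\{1,\dots,M\}$. For $e\in\{0,1\}^\cJ$, let $\mathbf w(e)$ be the word that agrees with $\mathbf w_j^{e_j}$ on $I_j$ for each $j\in\cJ$ and is starred elsewhere.

\medskip
\emph{Step 3: the differences persist in $\mathbf w(e)$.} We claim that, whatever the other coordinates of $e$, changing $e_j$ from $0$ to $1$ changes $\Theta(\mathbf w(e))$ by $D_j$ up to an error of at most $\gamma L_j\delta/4$.

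Write $L=L_j$. Call a word a \emph{hybrid} if it agrees with $\mathbf w_j^0$ or with $\mathbf w(e)$ to the left of $I_j$, and with $\mathbf w_j^0$ or with $\mathbf w(e)$ to the right of $I_j$. It may be arbitrary on $I_j$.

Every hybrid is $(j,8L)$-sparse. To see this, take an interval of $\ell$ positions with endpoint $j$. At most $7L$ of them lie in $I_j$. If the others are taken from $\mathbf w_j^0$, at most $L+\ell/2$ of those are unstarred. If they are taken from $\mathbf w(e)$, at most $\ell/2$ are unstarred. The reason is that each other $I_i$, $i\in\cJ$, has at most $13L_i$ positions, and the interval must cross $13L_i$ starred positions of $[i-19L_i,i+19L_i]$ to reach it.

The pair $(j,8L)$ is not good. So any two hybrids that agree outside $I_j$ have values of $\Theta$ within $R=8\gamma L\delta$ of each other.

Start from the pair $\mathbf w_j^0,\mathbf w_j^1$, and replace their common part to the right of $I_j$ by that of $\mathbf w(e)$. If $j+6L\ge M$, nothing changes. Otherwise consider the interval $(j+L,j+6L]$, on which the two words agree. By $(j,L)$-sparsity, at most $4L$ of its $5L$ positions are unstarred, so at least $L$ are starred. Apply Step 1 to this interval, with the two witnesses on the left and the old and new parts on the right. All words involved are hybrids. So the difference of $\Theta$ across the pair changes by at most
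\[
C_1R^2/(L\delta)=64C_1\gamma^2L\delta\le\gamma L\delta/8 .
\]
Next replace the part to the left of $I_j$ in the same way, using the interval $[j-6L,j-L)$. The pair has now become $\mathbf w(e)$ with $e_j=0$ and $e_j=1$, which proves the claim.

\medskip
\emph{Step 4: summation.} One of $\sum_{\cJ}|\operatorname{Re}D_j|$ and $\sum_{\cJ}|\operatorname{Im}D_j|$ is at least $\frac12\gamma\delta\sum_{\cJ}L_j$. Suppose it is the first, the other case being identical. Start with $e_j=0$ where $\operatorname{Re}D_j\ge0$ and $e_j=1$ elsewhere, and flip each coordinate once. By Step 3 and \eqref{eq:vitali}, $\operatorname{Re}\Theta(\mathbf w(e))$ increases by at least
\[
\Big(\frac12-\frac14\Big)\gamma\delta\sum_{j\in\cJ}L_j\ge\frac{\gamma M\delta}{468}.
\]
The increase is at most $20\ve/9$, and the first bound follows.
\end{proof}

\subsection{Reduction from the DFT}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
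Let $\tilde F$ be a rank-$r$ MPO. Below, $o(\cdot)$ refers to $r\to\infty$.

\emph{One cut.} Let $m=\lfloor n/2\rfloor$. Fix $\sigma_{1:m}$ and $\tau_{m+1:n}$ so that the root mean square of $\tilde F-F$ over the remaining bits is at most $\err_\Fr$. Divide by the first two factors in \eqref{eq:split}. This gives a rank-$r$ approximation of $f(x_m,y_m)$ on uniform grids of spacing at most $2^{-m}\le2r^{-4}$. Regarding it as a step function and applying Proposition~\ref{prop:rank}(c), we get $\err_\Fr\ge\delta_r/5$. The same bound follows for the other two errors.

Put $q=\lceil5r\log_2r\rceil$ and $h=2^{-q/4}$. Since $\delta_r\ge(\pi/(8r))^r$, we have $h=o(\delta_r)$. If $n<3q$, the bound for one cut proves the theorem. Assume from now on that $n\ge3q$, and let $1\le M\le n/(3q)$. For $x\in[0,1]$, let $x^\flat$ be the largest multiple of $2^{-q}$ in $[0,1)$ that does not exceed $x$.

\emph{Entrywise and Frobenius errors.} Divide the first $2qM$ sites into $M$ blocks of $2q$ sites. In each block, leave free the bits $\tau$ on the first $q$ sites and the bits $\sigma$ on the last $q$ sites. Fix all other bits so that the root mean square of $\tilde F-F$ over the free bits is at most $\err_\Fr$. Given $w\in\Omega^M$, assign the free bits of block $j$, numbered within the block, by
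\[
\sum_{l=1}^q2^{l-q-1}\tau_l=(y^j)^\flat,\qquad\sum_{k=1}^q2^{-k}\sigma_{q+k}=(x^j)^\flat .
\]
The exponent in \eqref{eq:bits} is bilinear. So the restriction of $F$ is a product of unimodular functions of single free bits, times
\[
\exp\Big(-2\pi i\sum_{j'\le j}4^{-q(j-j')}(x^j)^\flat(y^{j'})^\flat\Big)=f^{\otimes M}(w)+O(M2^{-q}).
\]
Dividing the restriction of $\tilde F$ by the same one-bit factors gives an $r$-separable $\Psi$ with
\begin{equation}\label{eq:red1}
\sup|\Psi-f^{\otimes M}|\le\err_\infty+O(Mh^4),\qquad
\|\Psi-f^{\otimes M}\|_{L^2}\le\err_\Fr+O(Mh^4).
\end{equation}

\emph{Operator norm error.} Here we test $\tilde F$ against unit vectors. Let $\mathcal F_m$ be the unitary DFT on $m$ sites. On $q$ sites, let $u_y$ be the basis vector with index $2^qy^\flat$. Let $\hat x$ be the point of $[h,1-h]$ nearest to $x$. On $2q$ sites, define the unit vectors
\[
v_x(t)=2^{-q/2}e^{2\pi i\hat xt}\,\mathbf 1_{\{t<2^q\}},\qquad\psi_x=\mathcal F_{2q}v_x .
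\]
Index $\psi_x$ by $x'=s/4^q\in[0,1)$. Since $|x'-\hat x|\le1-h$, the distance from $x'-\hat x$ to the integers is at least $h|x'-\hat x|$. Summing a geometric series gives
\[
|x'-\hat x|^2\,|\psi_x(x')|^2\le\frac{2^{-3q}}{4h^2},\qquad\text{so}\qquad
\sum_{x'}|x'-\hat x|^2\,|\psi_x(x')|^2\le\frac{h^2}4 .
\]
By \eqref{eq:split}, $\mathcal F_{3q}(u_y\otimes v_x)$ is the tensor product of $\mathcal F_qu_y$ and the vector $f(x',y^\flat)\psi_x(x')$. Therefore
\begin{equation}\label{eq:packet}
\big\|\mathcal F_{3q}(u_y\otimes v_x)-f(x,y)\,\mathcal F_qu_y\otimes\psi_x\big\|=O(h).
\end{equation}

Use $M$ blocks of $3q$ sites, and a fixed unit vector $u'$ on the remaining $n'=n-3qM$ sites. Put
\[
\mathrm{in}(w)=\bigotimes_{j=1}^M(u_{y^j}\otimes v_{x^j})\otimes u',\qquad
\mathrm{out}(w)=\bigotimes_{j=1}^M(\mathcal F_qu_{y^j}\otimes\psi_{x^j})\otimes\mathcal F_{n'}u' .
\]
On the support of $\mathrm{in}(w)$, the last $q$ bits $\tau$ of each block vanish. In particular $y_{3q}<2^{-q}$. On these columns, $f(x_{3q},y_{3q})-1$ has Schur multiplier norm at most $e^{2\pi2^{-q}}-1$. By \eqref{eq:split}, replacing $\mathcal F_n$ by $\mathcal F_{3q}\otimes\mathcal F_{n-3q}$ thus changes the image of $\mathrm{in}(w)$ by $O(2^{-q})$. Splitting off the blocks one at a time and using \eqref{eq:packet}, we obtain
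\[
\|\mathcal F_n\,\mathrm{in}(w)-f^{\otimes M}(w)\,\mathrm{out}(w)\|=O(Mh).
\]
Let $\Psi'(w)=2^{-n/2}\,\mathrm{out}(w)^*\tilde F\,\mathrm{in}(w)$. Both vectors factor across the bond after the $q$-th site of block $j$. Their left factors depend only on $(w_1,\dots,w_{j-1},y^j)$, and their right factors only on the other variables. So $\Psi'$ is $r$-separable, and
\begin{equation}\label{eq:red2}
\sup|\Psi'-f^{\otimes M}|\le\err_\op+O(Mh).
\end{equation}

\emph{Conclusion.} Take $M=\lfloor\min\{n/(3q),\delta_r^{-1}\}\rfloor$. The remainders in \eqref{eq:red1} and \eqref{eq:red2} are $o(M\delta_r)$. For large $r$, Proposition~\ref{prop:product} then gives $\err_\infty,\err_\op\ge c_0M\delta_r/2$. For the Frobenius error take $M=\lfloor\min\{n/(3q),\delta_r^{-2}\}\rfloor$. Then $Mh^4=o(\sqrt M\delta_r)$, and so $\err_\Fr\ge c_0\sqrt M\delta_r/2$. Since $q=O(r\log r)$ and $n\ge3q$, these are the stated bounds.
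\end{proof}

\subsection{The least bond dimension}

Let $r_\infty$, $r_\op$ and $r_\Fr$ be the least ranks of an MPO on $n$ sites whose respective error is at most $\ve$. Define
\[
\rho=\min\{r\ge2:66\,n\,\delta_r\le\ve\},\qquad\rho_\Fr=\min\{r\ge2:7\sqrt n\,\delta_r\le\ve\}.
\]

\begin{cor}\label{cor:rank}
There is an absolute constant $\ve_0>0$ such that, if $0<\ve\le\ve_0$ and $n\ge8\log_2\rho$, then
\[
\rho-2\le r_\infty\le\rho,\qquad\rho-2\le r_\op\le\rho,\qquad\rho_\Fr-1\le r_\Fr\le\rho_\Fr .
\]
The MPO of Section~\ref{sec:construction} with rank $\rho$ has both $\err_\infty\le\ve$ and $\err_\op\le\ve$.
\end{cor}

\begin{proof}
We have $\rho\ge\rho_\Fr$, and $\rho_\Fr\to\infty$ as $\ve\to0$, uniformly in $n$. For small $\ve_0$, the upper bounds therefore follow from Theorem~\ref{thm:upper} and Proposition~\ref{prop:all}.

For the lower bounds, take $\ve_0<c$ and note that $\delta_r\ge r\delta_{r+1}$. If $r=\rho-3$, then $66n\delta_{r+2}>\ve$, so
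\[
c\,\frac{n\delta_r}{r\log r}\ge\frac{c\,r}{66\log r}\,\ve>\ve
\]
once $r$ is large. By Theorem~\ref{thm:lower}, no MPO of rank at most $\rho-3$ has $\err_\infty\le\ve$ or $\err_\op\le\ve$. If $r=\rho_\Fr-2$, then $7\sqrt n\,\delta_{r+1}>\ve$, and in the same way
\[
c\Big(\frac n{r\log r}\Big)^{1/2}\delta_r\ge\frac c7\Big(\frac r{\log r}\Big)^{1/2}\ve>\ve .\qedhere
\]
\end{proof}

Since $\delta_r\le2^{-r}$, the condition on $n$ holds whenever $2^{n/8}\ge1+\log_2(66n/\ve)$. A condition of this kind is needed, because \eqref{eq:split} shows that $F$ is exactly an MPO of rank $2^{\lfloor n/2\rfloor}$. By Stirling's formula, as $n/\ve\to\infty$,
\[
\rho=(1+o(1))\frac{\log(n/\ve)}{\log\log(n/\ve)},\qquad
\rho_\Fr=(1+o(1))\frac{\log(\sqrt n/\ve)}{\log\log(\sqrt n/\ve)}.
\]
The second formula agrees with \cite[Proposition 9.2]{DF}. The first supplies the leading constant for the operator and entrywise norms, and shows that $r_\op/r_\Fr\to2$ as $n\to\infty$ for each fixed $\ve\le\ve_0$.

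The error bounds of Theorems~\ref{thm:upper} and~\ref{thm:lower} still differ by a factor of order at most $r\log r$, which is the block length in the reduction. Lowering this factor to $o(r)$ would determine $r_\infty$ and $r_\op$ to within one. We leave that question open.

\end{document}
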